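# Route overlap and the convergence of the FIFO route choice dynamics in point-queue networks

Claude

*Autonomous unpublished manuscript*

## Abstract

Dynamic user equilibrium is usually justified as the outcome of day-to-day route adjustment. Jin (2005) modelled this adjustment by the FIFO dynamics, a replicator equation at each departure time, and left its behavior in general dynamic networks open. We study it in point-queue networks with one origin-destination pair, fixed departure times, and continuous within-day and day-to-day time. An initial state is *admissible* if every route has a positive share and the routes used by some user equilibrium have shares bounded away from zero.

For two-way networks whose terminals are joined by two routes with no common inner node, we prove a dichotomy. The equilibrium gap tends to zero for all data, both directions of travel and all admissible initial states if and only if the network is parallel. Every other such network has, in one of the two directions, an instance with constant demand and a unique user equilibrium in which travel times oscillate forever from an L¹-dense set of admissible states. Even the day-averaged flows stay away from equilibrium. Three routes and four links suffice. The dichotomy also holds for probit and nested logit choice on cumulative travel times.

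## 1 Introduction

In dynamic traffic assignment, a time-dependent origin-destination (O-D) demand is divided among routes whose travel times depend on the queues that it creates. The standard prediction is the dynamic user equilibrium (UE), in which every vehicle takes a quickest route for its departure time. For the point-queue model of Vickrey (1969) with one O-D pair, a UE exists (Cominetti et al., 2015). For constant demand, its travel times are unique and depend continuously on the data (Olver et al., 2021). These results do not say whether drivers who repeat their trips will find it.

Jin (2005) proposed to change each route flow in proportion to its O-D First-In-First-Out (FIFO) violation. The resulting system is the replicator equation of Taylor and Jonker (1978). He proved that its stable equilibria in static, symmetric networks are the UE. He then extended it to dynamic networks and observed convergence numerically on two parallel routes. He expected that non-monotone travel times could destabilize a dynamic UE, and left general networks for future study.

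The closest positive results rest on monotonicity. Route travel times are monotone when each route has a single bottleneck (Smith and Ghali, 1990), and Mounce (2006) used this to prove convergence of a route swapping process. Monotonicity can fail with several bottlenecks per route (Mounce and Smith, 2007), but its failure does not imply non-convergence. Indeed, Satsukawa et al. (2019) proved convergence of random better responses by atomic users in unidirectional networks without it. Known negative results include instability under departure time choice (Iryo, 2019; Bar-Gera et al., 2026) and chaos under large discrete steps in static networks (Bielawski et al., 2021). Neither mechanism is present here.

In this paper we determine where the FIFO dynamics always converges, among two-way networks with two node-disjoint routes. It does so exactly on parallel networks. The main part of the result is negative: a single overlap between two routes can sustain oscillations, although the UE is unique, all routes are initially used, and adjustment is continuous. The same instance defeats a whole class of rules based on cumulative travel times. This class includes the continuous-time form of the cumulative logit model (Li et al., 2023), as well as choice models designed to account for route overlap.

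The proof uses a scaling symmetry. While queues persist, the dynamics has solutions that depend on the departure time $t$ and the day $\tau$ only through $x=t\tau$. Their profiles obey a damped second-order system, similar to the higher order game dynamics of Laraki and Mertikopoulos (2013). Overlap makes its coupling asymmetric, and we show that a well-timed burst of flow on one route gains as much amplitude as the damping removes. A shooting argument times infinitely many such bursts.

Section 2 gives the model and the main theorem, and Section 3 treats parallel networks. Section 4 constructs the instances with overlapping routes. Section 5 finds the oscillating profile, and Section 6 turns it into solutions with admissible initial states. Section 7 discusses what remains open.

## 2 A dynamical system model of dynamic traffic assignment

### 2.1 Point-queue networks

A network is a finite directed graph with an origin and a destination. Its routes $k\in\mathcal K$ are the simple paths between them. Each link has a positive capacity and a positive free-flow time. Vehicles wait in a FIFO queue at the link entrance, which discharges at capacity while it is non-empty. The network is empty at the start of each day.

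The demand $q(t)$ is positive, bounded and measurable on a compact interval $I=[t_-,t_+]$. A *flow* is a measurable vector $g$ with $g_k\ge0$ and $\sum_kg_k=q$. We write $c_k(t)=c_k(t;g)$ for the travel time on route $k$ of a vehicle departing at $t$. The *equilibrium gap* is

$$\Gamma(g)=\int_I\sum_k g_k(t)\big(c_k(t)-\min_jc_j(t)\big)\,dt,$$

and $g$ is a UE if $\Gamma(g)=0$. For flow vectors, $|\cdot|$ denotes the $\ell^1$ norm.

We use the following standard queue formula. Suppose vehicles reach a queue of capacity $\nu$ in order of departure, at times $a(t)$, and $Y(t)$ of them have departed by time $t$. Then a vehicle departing at $t$ leaves the queue at

$$\max_{t_-\le s\le t}\big[a(s)+(Y(t)-Y(s))/\nu\big].\tag{1}$$

Regularity of travel times is known (Mounce, 2007), but we prove the form that we need.

**Lemma 2.1.** *For fixed data there is a constant $K$ such that every $c_k(\cdot\,;g)$ is bounded by $K$ and $K$-Lipschitz, and $\|c(g)-c(\tilde g)\|_\infty\le K\|g-\tilde g\|_{L^1}$.*

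*Proof.* Each waiting time is at most the total demand divided by a capacity, so all trips end by a fixed time.

A queue with cumulative inflow $A$ has cumulative outflow $D(\theta)=\min_{s\le\theta}[A(s)+\nu(\theta-s)]$ and waiting time $(A-D)/\nu$. Both are Lipschitz in $A$ in the supremum norm. By FIFO, the cumulative outflow of route $k$ is $A_k(s)$ for any $s$ with $A(s)=D(\theta)$. Increments of $A_k$ are at most those of $A$. Hence for two inflows the outflows of route $k$ differ by at most $2\|A-\tilde A\|_\infty+\|A_k-\tilde A_k\|_\infty$.

Induction over finitely many time steps, each equal to the smallest free-flow time, shows that all cumulative curves and waiting times are Lipschitz in $g\in L^1$. Link inflow rates are bounded by $\sup q$ plus the sum of the capacities, so link exit times are uniformly Lipschitz in the entry time. Composing them along a route proves the lemma. ∎

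### 2.2 The FIFO dynamics and cumulative rules

With $\tau\ge0$ denoting the day, the FIFO dynamics is

$$\partial_\tau g_k=-q\,g_k\,(c_k-\bar c),\qquad \bar c=\sum_jg_jc_j/q.$$

For positive flows it can be written in terms of *scores* $U_k(t,\tau)$ as

$$\partial_\tau U_k=q\,c_k,\qquad g=q\,\sigma(U),\tag{2}$$

with $\sigma_k(U)=e^{-U_k}/\sum_je^{-U_j}$. We allow more general choice maps.

**Definition 2.2.** A *cumulative rule* is the system (2) with $\sigma=\nabla S$, where $S$ is concave, $\sigma$ is Lipschitz and takes values in the probability simplex, and for some $C_0,b>0$

$$\sigma_k(U)\le C_0\exp\big(-b(U_k-\min_jU_j)\big).\tag{3}$$

An *initial state* is a finite measurable score profile $U(\cdot,0)$. It is *admissible* if there are a UE $g^*$ and a constant $B_1$ such that $U_k(t,0)-\min_jU_j(t,0)\le B_1$ whenever $g_k^*(t)>0$.

**Remarks.**

1. Logit, nested logit and non-degenerate probit choice all qualify, with $S(U)=\mathbb E\min_k(U_k+\varepsilon_k)$.
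2. Every bounded initial state is admissible. For the FIFO dynamics, admissibility is the condition stated in the abstract. It removes the trivial obstruction that an unused route stays unused, which produces Jin's partial user equilibria.
3. Adding a constant to all scores adds it to $S$ and leaves $\sigma$ unchanged. When $\min_jU_j=0$, (3) bounds $S(U)-S(0)=\int_0^1\sigma(sU)\cdot U\,ds$. Thus $|S(U)-\min_jU_j|\le B_0$ for some constant $B_0$.
4. By Lemma 2.1, (2) is a globally Lipschitz differential equation for $U(\cdot,\tau)-U(\cdot,0)\in L^\infty$. It has a unique solution, and $g$ and $c$ are Lipschitz in $\tau$, uniformly in $t$.

### 2.3 The main theorem

A network is *parallel* if no two routes have a common inner node. A *two-way network* is an undirected multigraph with two terminals, in which each road stands for two opposite links with their own capacities and free-flow times. Either terminal may be the origin, as in the morning and evening commutes. Undirected two-terminal networks are also the setting of Milchtaich's (2005) topological characterization in static assignment.

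**Theorem 2.3.** *Consider a two-way network whose terminals are joined by two routes with no common inner node. Fix a cumulative rule for each direction, for example the FIFO dynamics. The following are equivalent.*

*(a) With either terminal as origin, and for all capacities, free-flow times, demands and admissible initial states, $\Gamma(g(\cdot,\tau))\to0$ as $\tau\to\infty$.*

*(b) The network is parallel.*

The two implications follow from Theorems 3.1 and 4.3, which hold for directed networks and give more information.

## 3 Convergence in parallel networks

We combine the monotonicity of a single queue (Smith and Ghali, 1990) with the Fenchel coupling of Mertikopoulos and Sandholm (2016). For the FIFO dynamics, this coupling is a relative entropy.

**Theorem 3.1.** *In a parallel network, consider a cumulative rule and an admissible initial state, with associated UE $g^*$ and travel times $c^*$. Let $\nu_k$ be the smallest capacity on route $k$. Then for every $t\in I$,*

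$$\int_0^\infty\sum_k\nu_k\big(c_k(t,\tau)-c_k^*(t)\big)^2d\tau\le2(B_1+2B_0)|I|.$$

*Moreover, $c(\cdot,\tau)\to c^*$ uniformly and $\Gamma(g(\cdot,\tau))\to0$.*

*Proof.* Iterating (1) shows that route $k$ acts as one queue of capacity $\nu_k$. Thus $c_k$ is a constant plus $z_k/\nu_k$, where

$$\partial_tz_k=g_k-\nu_k+i_k,\qquad z_k,i_k\ge0,\qquad z_ki_k=0,\qquad z_k(t_-)=0.$$

It follows that

$$(g_k-g_k^*)(z_k-z_k^*)=\tfrac12\partial_t(z_k-z_k^*)^2+i_kz_k^*+i_k^*z_k\ge\tfrac12\partial_t(z_k-z_k^*)^2.$$

Put $N(t,\tau)=\int_{t_-}^t(g-g^*)\cdot c\,ds$. Since $g^*$ is a UE,

$$N(t,\tau)\ge\frac12\sum_k\nu_k\big(c_k(t,\tau)-c_k^*(t)\big)^2+\int_{t_-}^t\sum_kg_k\big(c_k^*-\min_jc_j^*\big)ds.\tag{4}$$

Now define

$$H(t,\tau)=\int_{t_-}^t\big[(g^*/q)\cdot U-S(U)\big]ds.$$

Then $\partial_\tau H=-N$, $H\ge-B_0|I|$ and $H(t,0)\le(B_1+B_0)|I|$. Hence $\int_0^\infty N\,d\tau\le(B_1+2B_0)|I|$, which gives the stated bound.

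The function $N(t,\cdot)$ is non-negative, integrable and Lipschitz, so it tends to zero. By (4), $c\to c^*$ pointwise, and by Lemma 2.1 the convergence is uniform. Finally, $\Gamma$ is at most the last integral in (4) with $t=t_+$, plus $2\|q\|_{L^1}\|c-c^*\|_\infty$. Both terms tend to zero. ∎

## 4 Networks with overlapping routes

### 4.1 Forks and their travel times

**Definition 4.1.** Three routes, numbered 1, 2, 3, form a *fork* if:

- their union is acyclic and contains no other route;
- routes 1 and 2 have the same first link $e$, which is not on route 3;
- each has a private link, used by neither of the other two.

We denote a private link of route 1 by $f$.

The smallest example has origin $r$, destination $s$ and one other node $u$. Its links are $e=(r,u)$, two links from $u$ to $s$, and a bypass $(r,s)$.

Let a network contain a fork, and let $\mu\in(0,1/4)$ be the absolute constant of Proposition 5.1 below. We choose the following data.

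- The demand is $q=1$ on $I=[-1,\mu]$.
- The capacities are $\nu_e=1/(2(1-\mu))$ and $\nu_f=1/2$. All other capacities are 3.
- Routes 1, 2, 3 have free-flow times $\ell$, $\ell+2\mu$, $\ell+1$. The private links make this possible for large $\ell$.
- Every link outside the fork has free-flow time $\ell+5$. Routes that use such a link are called *long*.

**Lemma 4.2.** *These data have the following properties.*

*(a) For every flow, $c_3=\ell+1$ and $c_k\ge c_3+1$ on long routes. For $t\le0$ and $k\ne1$, $c_k(t)-c_1(t)\ge2\mu|t|$.*

*(b) For $k=1,2$, $|c_k(t;g)-c_k(t;\tilde g)|\le4\int_{-1}^t|g-\tilde g|\,ds$.*

*(c) If only route 1 is used before time 0 and no long route is used, then for $0\le t\le\mu$*

$$c_1-c_3=\int_0^t(2g_1-1)\,ds,\qquad c_2-c_3=\int_0^t\big(2(1-\mu)(g_1+g_2)-1\big)ds.\tag{5}$$

*(d) The UE $g^*$ is unique. It uses only route 1 before time 0. Afterwards $(g_1^*,g_2^*,g_3^*)=(\frac12,\nu_e-\frac12,1-\nu_e)$ and $c_1^*=c_2^*=c_3^*$.*

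*Proof.* No vehicle emerges from a link outside the fork before time $\ell+4$. Until then, each link of the fork receives at most three streams, each of rate at most 1. So among these links only $e$ and $f$ have queues.

For $a=e,f$, let $Y_a(t)$ count the vehicles that have departed by time $t$ and follow route 1 up to and including $a$. Increments of $Y_f$ are at most those of $Y_e$. By (1), the exit times from the two queues, net of free-flow times, are

$$E_e(t)=\max_{s\le t}\big[s+2(1-\mu)(Y_e(t)-Y_e(s))\big],\qquad E_f(t)=\max_{s\le t}\big[E_e(s)+2(Y_f(t)-Y_f(s))\big].$$

We have $E_e(t)\le-1+2(1-\mu)(t+1)$ and $E_e(t)-E_e(s)\ge2(1-\mu)(Y_e(t)-Y_e(s))$. Therefore

$$E_f(t)-E_e(t)\le2\mu(t+1),\qquad E_f(t)\le2t+1.$$

In particular, trips on routes 1, 2, 3 end before time $\ell+4$, and

$$c_1=\ell+E_f-t,\qquad c_2=\ell+2\mu+E_e-t,\qquad c_3=\ell+1.$$

This proves (a) and (b).

In case (c), $2(1-\mu)Y_e(s)\ge s+1$ and $Y_f(s)\ge(1-\mu)Y_e(s)$ throughout $I$. For $s\ge0$, these inequalities follow from $1\le Y_f\le Y_e\le1+\mu$. Both maxima are then attained at $s=-1$, which gives (5).

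By (a), every UE satisfies the hypothesis of (c). On an interval in $[0,\mu]$ where $c_1>c_2$, we have $g_1=0$, so $c_1-c_2$ is non-increasing. Where $c_1<c_2$, we have $g_2=0$, so it is non-decreasing. As it vanishes at 0, it vanishes on $[0,\mu]$. The same argument applies to $c_2-c_3$, with $g_3=1$ where it is positive and $g_3=0$ where it is negative. Equation (5) now determines the flow, and this flow is a UE. ∎

**Theorem 4.3.** *Give a network containing a fork the data above. Take any cumulative rule, any bounded score profile $U^0$ and any $\delta\in(0,\mu]$. There is an admissible initial state, equal to $U^0$ outside $[-\delta,\delta]$, whose solution has the following properties.*

*(a) For each $t\in(0,\delta]$, the travel time $c_1(t,\tau)$ has no limit as $\tau\to\infty$.*

*(b) $\liminf_\tau\|c(\cdot,\tau)-c^*\|_\infty\ge\mu\delta/60$ and $\liminf_\tau\Gamma(g(\cdot,\tau))\ge10^{-4}\mu^2\delta^2$.*

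*(c) $\liminf_\tau\big\|\frac1\tau\int_0^\tau g(\cdot,\tau')\,d\tau'-g^*\big\|_{L^1}>0$.*

For the FIFO dynamics, flows with bounded scores are dense in $L^1$, and $\delta$ is arbitrary. The initial flows in this theorem are therefore $L^1$-dense in the set of all flows.

### 4.2 Self-similar solutions

We first remove the long routes from the choice map. By (3), as long as $U_3\le1$, changing the scores of long routes within $[m,\infty)$ changes $S$ by $O(e^{-bm})$. Since $\nabla S$ is Lipschitz, difference quotients with step $e^{-bm/2}$ show that $\sigma_1,\sigma_2,\sigma_3$ change by $O(e^{-bm/2})$ at $U_3=0$. Hence there is a limit map $p(\xi,\eta)$, supported on routes 1, 2, 3, such that

$$|\sigma(U)-p(U_1,U_2)|\le Ce^{-bm/2}\tag{6}$$

whenever $U_3=0$ and all long routes have scores at least $m\ge0$. The map $p$ is Lipschitz and satisfies (3) for the scores $(\xi,\eta,0)$.

We look for scores $(\xi(t\tau),\eta(t\tau),0)$ on $t\ge0$. With $x=t\tau$ and $\eta=\zeta+(1-\mu)\xi$, consider the *profile system*

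$$x\xi'=P,\qquad P'=2p_1-1,\qquad x\zeta'=R,\qquad R'=2(1-\mu)p_2-\mu,\tag{7}$$

where $p=p(\xi,\eta)$ and $P(0)=R(0)=0$. The quotients $P/x$ and $R/x$ are averages of $P'$ and $R'$ over $[0,x]$. Picard iteration in the supremum norm therefore gives a unique solution on $[0,\infty)$, depending continuously on $\xi(0)$ and $\zeta(0)$.

Given such a solution, let $\hat g$ use only route 1 for $t<0$, and put $\hat g(t,\tau)=p(\xi(t\tau),\eta(t\tau))$ for $t\ge0$. By (5), its travel times $\hat c$ satisfy, for $t\ge0$,

$$\hat c_1-c_3=\frac{P(t\tau)}{\tau}=\partial_\tau\,\xi(t\tau),\qquad \hat c_2-c_3=\partial_\tau\,\eta(t\tau).\tag{8}$$

Thus travel times fail to converge if $P$ oscillates with linearly growing amplitude.

## 5 A profile with persistent oscillations

**Proposition 5.1.** *There is $\mu\in(0,1/4)$ with the following property. For every Lipschitz share map $p$ satisfying (3), system (7) has a solution with $P(0)=R(0)=0$ and points $0<x_0<x_1<\cdots$ such that*

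$$1.5\le x_{j+1}/x_j\le9,\qquad\xi(x_j)=0,\qquad P(x_j)\ge0.17\,\mu x_j.$$

### 5.1 Sharp solutions

At large amplitude, nearly all vehicles take the route with the smallest score. We call a solution of (7) *sharp* if, in place of $p(\xi,\eta)$, it uses a measurable probability vector supported on the smallest entries of $(\xi,\eta,0)$. A sharp solution on a compact interval is *regular* if the smallest entry is unique except at finitely many points. At each such point we require that $x>0$, that exactly two entries tie for the minimum, and that their derivatives differ.

The next lemma allows the factor $x$ in (7) to be replaced by a continuous function $m>0$. The condition $x>0$ is then dropped.

**Lemma 5.2.** *On a compact interval with $m>0$, sharp solutions exist for all initial values. Consider a sequence of solutions whose factors $m$ converge uniformly to a positive limit, and whose parameters $\mu\in[0,1/4]$ and initial values converge. Suppose that, for every $\varepsilon>0$, the shares of routes with scores at least $\varepsilon$ above the minimum tend to zero uniformly.*

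*If the limiting data have a regular solution, the sequence converges to it, uniformly in $P,R$ and in $C^1$ in $\xi,\zeta$. Sharp members of the sequence are eventually regular. The convergence also holds for $m(x)=x$ on $[0,\bar x]$ with $P(0)=R(0)=0$, with $C^1$ convergence away from 0.*

*Proof.* The solutions are uniformly Lipschitz. In the last case this follows from $|P|,|R|\le2x$. Along a subsequence they converge uniformly and their shares converge weakly, and the limit is a sharp solution. Applied to increasingly steep logit maps, this also gives existence.

Suppose the limit agrees with the regular solution up to some point. If the minimum is unique there, both solutions use the same route nearby. Otherwise the two tied scores have different derivatives, which are determined by the common state. Again both solutions use the same single route just to the right. So they agree on a longer interval, and hence everywhere.

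Finally, $C^1$ convergence preserves the finiteness and transversality of the ties. ∎

While $\zeta>0$, we have $\eta-\min(\xi,0)\ge\zeta$, so a sharp solution does not use route 2. It then obeys the *free equations*

$$x\xi'=P,\qquad P'=-\operatorname{sgn}\xi,\qquad x\zeta'=R,\qquad R'=-\mu.\tag{9}$$

Their solutions are described by two increasing functions,

$$\alpha(L)=\frac{e^L-1-L}{L},\qquad\beta(L)=\frac34\big(e^{2L/3}-1\big).$$

We will need the estimate

$$0.88\le\beta(L)/\alpha(L)\le1.08\qquad(0<|L|\le2).\tag{10}$$

To prove it, divide both functions by $\frac L2e^{L/3}$. Then $\beta$ becomes $\sinh(L/3)/(L/3)\in[1,1.08]$, and $\alpha$ becomes $\int_0^12(1-s)e^{L(s-1/3)}ds$. This integral is at least 1 by Jensen's inequality. It is convex in $L$, and its values at $L=2$ and $L=-2$ are $1.126\ldots$ and $1.105\ldots$.

**Lemma 5.3.** *In (9), let $y_0<y_1<\cdots$ be successive zeros of $\xi$, where $y_0>0$ and $P(y_0)\ne0$. Put $r_i=y_i/|P(y_i)|$. Then $r_i$ increases to infinity and $r_{i+1}/r_i\to1$. As $r_0\to\infty$, uniformly in $i$,*

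$$r_i=\big(r_0+\tfrac43i\big)\big(1+O(1/r_0)\big),\qquad y_i/y_0=(r_i/r_0)^{3/2}\big(1+O(1/r_0)\big).$$

*Proof.* Between zeros, $P$ is linear with slope $\pm1$. Put $\lambda_i=\log(y_{i+1}/y_i)$. The condition $\int_{y_i}^{y_{i+1}}P\,dx/x=0$ gives

$$1/r_i=\alpha(\lambda_i),\qquad1/r_{i+1}=-\alpha(-\lambda_i).$$

Since $0<-\alpha(-\lambda)<\alpha(\lambda)$ for $\lambda>0$, the sequence $r_i$ increases and has no finite limit. The expansion $1/\alpha(\lambda)=2/\lambda-2/3+O(\lambda)$ yields

$$r_{i+1}-r_i=\tfrac43+O(r_i^{-1}),\qquad\log(r_{i+1}/r_i)=\tfrac23\lambda_i+O(r_i^{-2}).$$

For large $r_0$ we have $r_i\ge r_0+i$, and summation proves the lemma. ∎

### 5.2 One cycle

At a point $x>0$ with $\xi(x)=0$, define the *coordinates*

$$v=\frac{P}{\mu x},\qquad w=-\frac{R}{\mu x},\qquad h=\frac{\zeta}{\mu^2x}.$$

Multiplying $x,\xi,\zeta,P,R$ by a common factor preserves these coordinates and maps sharp solutions to sharp solutions. We use two compact boxes:

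$$\mathcal B:\quad0.2\le w\le1.1,\quad0.87\le v/w\le1.09,\quad0.3\le h/w^2\le0.8;$$

$$\mathcal B':\quad0.21\le w\le1,\quad0.875\le v/w\le1.085,\quad0.2\le h/w^2\le0.9.$$

The *lower* and *upper faces* of a box are those on which $h/w^2$ is smallest and largest.

**Lemma 5.4.** *Let $\mu=1/(2n)$ with $n$ a sufficiently large integer. There are continuous functions $x^+,v^+,w^+,h^+$ on $\mathcal B$ with the following properties.*

*(a) On the lower face, $h^+>0.9(w^+)^2$. On the upper face, $h^+<0$.*

*(b) Suppose that $0.2(w^+)^2\le h^+\le0.9(w^+)^2$. Then $(v^+,w^+,h^+)\in\mathcal B'$ and $1.6\le x^+\le8$. The sharp solution with coordinates $(v,w,h)$ at $x=1$ is regular on $[1,x^+]$ and has coordinates $(v^+,w^+,h^+)$ at $x^+$.*

*Proof.* All error terms below are uniform on $\mathcal B$ as $n\to\infty$.

*Step 1: the burst on route 2.* Put $x=1+\mu s$, divide $\xi,\zeta$ by $\mu^2$, and divide $P,R$ by $\mu$. This gives (7) in the variable $s$, with factor $m=1+\mu s$. At $\mu=0$ the system is

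$$\ddot\xi=2p_1-1,\qquad\ddot\zeta=2p_2,\qquad\eta=\xi+\zeta,$$

with $(\xi,\dot\xi,\zeta,\dot\zeta)=(0,v,h,-w)$ at $s=0$. Define

$$d=\sqrt{(v-w)^2+2h},\qquad z=d-w,\qquad\tilde w=\sqrt{w^2+2(v^2-z^2)}.$$

On $\mathcal B$ we have

$$-0.23\le z/w\le0.28,\qquad1.53\le\tilde w/w\le1.84.\tag{11}$$

Moreover, $z/w\le-0.21$ on the lower face and $z/w\ge0.26$ on the upper face.

Route 3 is used first, with $\xi=vs-s^2/2$ and $\eta=h+(v-w)s-s^2/2$. The score $\eta$ reaches zero at $s_1=v+z$. At that moment,

$$\dot\eta=-d,\qquad\dot\xi=-z,\qquad\xi=-\zeta=(v^2-z^2)/2>0.$$

Route 2 is used next, so $\ddot\xi=-1$, $\ddot\zeta=2$ and $\ddot\eta=1$. After the time $D=(w+\tilde w)/2$, $\zeta$ returns to zero with slope $\tilde w$. Meanwhile $\eta$ stays negative, because $D\le1.42w<2d$.

From then on $\zeta$ is positive with slope $\tilde w$, and $\ddot\xi=-\operatorname{sgn}\xi$. The quantity $\dot\xi^2+2|\xi|$ keeps the value

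$$\tilde v^2:=(z+D)^2+2dD-D^2=(w+z)^2+\tilde w(w+2z).$$

This solution is regular, and all zeros of $\xi$ are simple. The bounds above give $s_1+D<3.1$ and $0.15<\tilde v<2.4$. They also give

$$\Big(\frac{\tilde v}{\tilde w}\Big)^2\le\frac{0.79^2}{1.53^2}+\frac{0.58}{1.53}<0.81^2\quad\text{on the lower face},\tag{12}$$

$$\Big(\frac{\tilde v}{\tilde w}\Big)^2\ge\frac{1.26^2}{1.84^2}+\frac{1.52}{1.84}>1.13^2\quad\text{on the upper face}.\tag{13}$$

After the burst, zeros of $\xi$ are $2\tilde v<5$ apart, so one of them lies in $4<s<9$. By Lemma 5.2 and compactness, for small $\mu$ the sharp solution is regular on $0\le s\le9$, is close to the one just computed, and depends continuously on $(v,w,h)$. In the original variables, $\zeta>0$ on $[1+4\mu,1+9\mu]$. This interval contains a zero $y_0$ of $\xi$ at which

$$|P|=\mu(\tilde v+o(1)),\qquad R=\mu(\tilde w+o(1)),\qquad\zeta=O(\mu^2).$$

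*Step 2: the free motion.* Continue the solution from $y_0$ by (9), whatever the sign of $\zeta$. Let $x^+$ be the $2n$-th zero of $\xi$ after $x=1$, and let $(v^+,w^+,h^+)$ be the coordinates there. All zeros are simple, so these functions are continuous and $P(x^+)>0$.

Define $L>0$ by $\beta(L)=\tilde v$. Apply Lemma 5.3 with $r_0=(1+o(1))/(\mu\tilde v)$ and $i=2n-O(1)$. Since $2n\mu=1$, we get $r_i/r_0=1+\frac43\tilde v+o(1)=e^{2L/3}+o(1)$. Hence

$$x^+=e^L+o(1),\qquad v^+=\tilde ve^{-2L/3}+o(1)=-\beta(-L)+o(1).$$

Integrating $x\zeta'=R=\mu(\tilde w+1-x+o(1))$ gives

$$w^+=1-(1+\tilde w)e^{-L}+o(1),\qquad\mu h^+=Le^{-L}\big(\tilde w-\alpha(L)\big)+o(1).\tag{14}$$

*Step 3: the timing.* By (11), $\alpha(1/2)<0.306\le\tilde w\le2.024<\alpha(2)$. So $\tilde w=\alpha(\tilde L)$ for some $\tilde L\in(1/2,2)$. The sign of $\tilde w-\alpha(L)$ is that of $\tilde L-L$, and hence that of

$$\frac{\beta(\tilde L)}{\alpha(\tilde L)}-\frac{\tilde v}{\tilde w}.$$

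By (10), (12) and (13), it is positive on the lower face and negative on the upper face. The faces are compact and $w^+$ is bounded, so (14) proves (a) for small $\mu$.

Under the hypothesis of (b), $h^+$ is bounded, and (14) forces $L=\tilde L+o(1)$. Consequently

$$x^+=e^{\tilde L}+o(1),\qquad w^+=-\alpha(-\tilde L)+o(1),\qquad\frac{v^+}{w^+}=\frac{\beta(-\tilde L)}{\alpha(-\tilde L)}+o(1).$$

Here $0.213<-\alpha(-\tilde L)<0.568$. Together with (10), this places the coordinates in $\mathcal B'$ and $x^+$ in $[1.6,8]$.

Finally, under (9) the function $\zeta$ is concave in $\log x$. It is positive at $y_0$ and at $x^+$, and therefore between them. The continuation is thus a regular sharp solution. ∎

### 5.3 Infinitely many cycles

We use nested intervals, in the manner of the "stretching along paths" method of Papini and Zanolin (2004).

*Proof of Proposition 5.1.* A *crossing* is a continuous family of solutions of (7) with the given map $p$ and $P(0)=R(0)=0$, indexed by $a$ in a compact interval, together with a continuous choice of a zero $x(a)$ of $\xi$. We require that the coordinates at $x(a)$ stay in $\mathcal B$ and join its two faces.

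If $(\xi,\zeta,P,R)$ solves (7), then $\Lambda^{-1}(\xi,\zeta,P,R)(\Lambda x)$ solves it with the share map $p(\Lambda\xi,\Lambda\eta)$. By (3), Lemma 5.2 applies to these rescaled solutions as $\Lambda\to\infty$.

*A first crossing.* Solve (9) with $\xi(0)=1$, $\zeta(0)=a$ and $P(0)=R(0)=0$. Then $R=-\mu x$ and $\zeta=a-\mu x$. The function $\xi$ does not depend on $\mu$ or $a$, and its first zero is at $x=1$. By Lemma 5.3, for every small $\mu$ it has a zero $\bar x$ with $v\in[0.9,1.05]$. We fix $\mu$ for which both this and Lemma 5.4 hold. The choice does not depend on $p$.

At $\bar x$ we have $w=1$, and $h$ runs through $[0.2,0.9]$ as $a$ runs through a compact interval. For these $a$, $\zeta>0$ on $[0,\bar x]$, so the solutions are regular and remain so slightly beyond $\bar x$.

Now use the map $p$ with initial values $\xi(0)=\Lambda$ and $\zeta(0)=\Lambda a$. For large $\Lambda$, Lemma 5.2 gives the rescaled solutions a simple zero near $\bar x$, continuous in $a$, with nearly the same coordinates. Restricting the interval yields a crossing, and its points $x(a)$ are as large as we wish.

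*The next crossing.* Consider any crossing with $x(a)\ge\Lambda_0$ throughout. By Lemma 5.4(a), there is a subinterval on which the hypothesis of Lemma 5.4(b) holds and $(v^+,w^+,h^+)$ joins the two faces of $\mathcal B'$.

The points of $\mathcal B$ satisfying that hypothesis form a compact set, and their sharp solutions are regular slightly beyond $x^+$. Rescale by $x(a)$ and apply Lemma 5.2. If $\Lambda_0$ is large, independently of the crossing, the rescaled solution has a unique zero near $x^+$. This zero is simple and continuous in $a$, and its coordinates are uniformly close to $(v^+,w^+,h^+)$.

These coordinates therefore satisfy the first two conditions of $\mathcal B$, while $h/w^2$ passes from above $0.8$ to below $0.3$. A further subinterval is a crossing whose points lie in $[1.5x(a),9x(a)]$.

Start from a crossing with $x(a)\ge\Lambda_0$ and repeat this step. The nested compact intervals have a common point. Its solution has coordinates in $\mathcal B$ at every stage, and $v\ge0.87\cdot0.2>0.17$ on $\mathcal B$. ∎

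## 6 Non-convergence from admissible initial states

The flow $\hat g$ of Section 4.2 leaves some routes unused. We now find an admissible state whose solution approaches $\hat g$ on $[0,\delta]$. Most scores are integrated forward from day 0, but those of routes 1 and 2 on $[0,\delta]$ are integrated backward from $\tau=\infty$.

*Proof of Theorem 4.3.* Take the profile of Proposition 5.1, with its flow $\hat g$ and travel times $\hat c$. We may replace $c_k$ by $c_k-c_3$ in (2), since this does not change the shares.

*Step 1: a set of travel time fields.* Put $\gamma=3b\mu^{2/3}$. For positive constants $\kappa,\tau_0,M$ to be chosen, let

$$\theta=\tau+\tau_0,\qquad\omega(t,\tau)=\exp\big(-\gamma\theta^{2/3}+\kappa t\theta^{1/3}\big).$$

Let $\mathcal C$ consist of the fields $c(t,\tau)$ on $I\times[0,\infty)$ that:

- take values in $[0,K]$, and are $K$-Lipschitz in $t$ and $K'$-Lipschitz in $\tau$;
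- satisfy the relations of Lemma 4.2(a);
- satisfy $|c_k-\hat c_k|\le M\omega$ for $k=1,2$ and $0\le t\le\delta$.

For large $K'$ this set contains $\hat c$. It is convex, and it is compact under locally uniform convergence.

Given $c\in\mathcal C$, define scores as follows. For $k=1,2$ and $0\le t\le\delta$, set

$$U_1=\xi(t\tau)-\int_\tau^\infty(c_1-\hat c_1)\,d\tau',\qquad U_2=\eta(t\tau)-\int_\tau^\infty(c_2-\hat c_2)\,d\tau'.\tag{15}$$

In all other cases set $U_k=U_k(t,0)+\int_0^\tau(c_k-c_3)\,d\tau'$, with these initial values:

- outside $[-\delta,\delta]$, $U(t,0)=U^0(t)$;
- on $[-\delta,0)$, $U_1(t,0)=0$ and $U_k(t,0)=t^{-2}$ for $k\ne1$;
- on $[0,\delta]$, $U_k(t,0)=0$ for $k\ne1,2$.

By (8), $\partial_\tau U_k=c_k-c_3$ in every case. Let $g=\sigma(U)$, and let $\mathcal Tc$ be the travel times of $g$. A fixed point of $\mathcal T$ gives a solution of (2).

*Step 2: $\mathcal T$ maps $\mathcal C$ into itself.* Since $|\partial_\tau U_k|\le K$, Lemma 2.1 bounds the Lipschitz constant of $\mathcal Tc$ in $\tau$ independently of $K'$. So the first condition holds for large $K'$. The second holds by Lemma 4.2(a).

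For the third, let $k\ne1$. On $[-\delta,0)$, the inequality of arithmetic and geometric means gives

$$U_k-U_1\ge t^{-2}+2\mu|t|\tau\ge3(\mu\tau)^{2/3}.$$

For $t<-\delta$, this difference is at least $2\mu\delta\tau$ minus a constant. By (3), $|g-\hat g|=O(e^{-\gamma\tau^{2/3}})$ uniformly for $t<0$.

On $[0,\delta]$, we have $U_3=0$ and long routes have scores at least $\tau$, so (6) applies with $m=\tau$. Combining (6), (15) and Lemma 4.2(b), we obtain for $k=1,2$ and $0\le t\le\delta$

$$|(\mathcal Tc)_k-\hat c_k|(t,\tau)\le C_1e^{-\gamma\tau^{2/3}}+C_2M\int_\tau^\infty\!\!\int_0^t\omega\,ds\,d\tau',\tag{16}$$

where $C_1,C_2$ do not depend on $\kappa,\tau_0,M$.

Choose $\kappa=6C_2/\gamma$ and $\tau_0=(\kappa/\gamma)^3$. Since $t\le1$, we have $-\partial_\tau\omega\ge\frac\gamma3\theta^{-1/3}\omega$. Hence

$$\int_0^t\omega\,ds\le\frac{\omega(t,\tau)}{\kappa\theta^{1/3}}\le-\frac{3}{\kappa\gamma}\,\partial_\tau\omega(t,\tau).$$

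The second term of (16) is therefore at most $M\omega/2$. The first is also at most $M\omega/2$ if we take $M=2C_1\exp(\gamma\tau_0^{2/3})$.

*Step 3: the fixed point.* The map $\mathcal T$ is continuous, by dominated convergence in (15) and Lemma 2.1. The Schauder–Tychonoff theorem states that a continuous self-map of a non-empty compact convex set in a locally convex space has a fixed point. So $\mathcal T$ has one.

Its initial scores are bounded outside $[-\delta,0)$. On that interval $g^*$ uses only route 1, which has the smallest score. The initial state is thus admissible. Moreover, $g-\hat g\to0$ and $c_1-\hat c_1\to0$ uniformly on $[0,\delta]$. It remains to check (a)–(c) for $\hat g$, using only departure times in $[0,\delta]$.

*Step 4: the oscillations.* Fix $t\in(0,\delta]$. By (8), $\hat c_1-c_3\ge0.17\mu t$ on the days $\tau=x_j/t$. By Rolle's theorem, $P$ vanishes between $x_j$ and $x_{j+1}$, so $\hat c_1=c_3$ on some day in between. This proves (a).

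For each large $\tau$, choose $j$ with $\delta\tau/9\le x_j\le\delta\tau$, and put $t_j=x_j/\tau$. Then $(\hat c_1-c_3)(t_j,\tau)\ge\mu\delta/60$, while $c_1^*=c_3$. Also $\partial_t(\hat c_1-c_3)=2\hat g_1-1\le\hat g_1$, so

$$\int_0^\delta\hat g_1\,(\hat c_1-c_3)_+\,dt\ge\tfrac12(\hat c_1-c_3)^2(t_j,\tau)\ge\frac{\mu^2\delta^2}{7200}.$$

The same integral for $g$ is a lower bound for $\Gamma(g)$. This proves (b).

Finally, let $\bar g$ be the average of $\hat g$ over the days $[0,\tau]$. By (5) and (8),

$$2\int_0^t(\bar g_1-g_1^*)\,ds=\frac{\xi(t\tau)-\xi(0)}{\tau}.$$

Since $|P'|\le1$ and $\xi(x_j)=0$, at the point $x=x_j-P(x_j)/2$ we have

$$\xi(x)\le-\frac{P(x_j)^2}{4x_j}\le-\frac{(0.17\mu)^2\delta}{36}\,\tau.$$

Taking $t=x/\tau$ proves (c). ∎

*Proof of Theorem 2.3.* Theorem 3.1 shows that (b) implies (a). For the converse, by Theorem 4.3 it suffices to find a fork in one direction of a network that is not parallel.

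Take a maximal family of at least two routes with pairwise disjoint inner nodes. Some route is outside this family, and it must use a road outside the family's union. It therefore contains a path $Z$ that meets the union only at its two ends. By maximality, these ends are not the two terminals. So one end $u$ is an inner node of a member $A$. Call the other end $u'$.

If $u'$ lies on $A$, choose the origin so that $u$ precedes $u'$. Let route 1 be $A$, let route 2 be $A$ with its part from $u$ to $u'$ replaced by $Z$, and let route 3 be another member.

Otherwise $u'$ is an inner node of another member $A'$. With either origin, let route 1 be $A$ and route 3 be $A'$. Let route 2 follow $A$ to $u$, then $Z$, then $A'$.

In both cases the three directed routes form a fork. ∎

## 7 Discussions

Jin observed convergence of the FIFO dynamics on two parallel routes. We have shown that travel times converge in every parallel point-queue network, and that no other two-way network with two node-disjoint routes guarantees convergence in both directions. The obstruction is an asymmetry visible in (5). A vehicle on route 1 delays later vehicles on route 2 at the shared queue. A vehicle on route 2 does not delay later vehicles on route 1, because they would have waited at their second queue anyway. Uniqueness of the UE and averaging over days do not remove the resulting oscillations. Nor does a choice model that accounts for overlap, since at large score differences all cumulative rules approach the same sharp system.

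The result has three limits. First, we have not classified networks with a node that separates the terminals, or one-way networks without a fork. When routes only merge, a later vehicle can overtake an earlier one, and the causal estimate of Lemma 4.2(b) is not available.

Second, the non-convergent initial flows of the FIFO dynamics are dense, but we have not shown that they contain an open set. Our lower bounds shrink with $\delta$, so Theorem 4.3 shows that the UE is not attracting without deciding its Lyapunov stability.

Third, the oscillations originate at ever smaller departure time scales near $t=0$. The construction therefore needs continuous departure times, and it does not describe the long-run behavior of a scheme with a fixed time step. It would be useful to know how the number of iterations required by such a scheme grows as the step is refined.
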